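# Long-Range Order and Mean Field Performance from Local Rules in Planar Swarms

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field control (MFC) makes the design of collective behavior tractable. Its guarantees, however, concern dense swarms in which every agent senses a fixed fraction of the population. A real swarm grows in area while each agent keeps a few neighbors, and in the plane the Mermin–Wagner theorem then rules out alignment by the classical noisy Kuramoto dynamics. In this paper, we prove that a designed local rule overcomes this obstruction. Each agent displays one extra number, turns toward a weighted mean of noisy relative headings, and listens to its neighbors in a fixed pattern of one-way lanes. With about $n$ neighbors per agent, the long-run polar order is within $O(1/n)$ of the mean field optimum, for every population size and every initial state. In particular, at small noise the rule creates long-range order on the nearest-neighbor square lattice. For every rotation-invariant Lipschitz objective, the same mechanism comes within $O(n^{-1/4})$ of a fully informed central controller. We also show that the rate $1/n$ is optimal, and that no local policy can align a one-dimensional swarm of fixed density.

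## 1 Introduction

A central aim of artificial collective behavior is to find simple local rules that fulfill a global objective in a swarm of any size. Cui et al. (2024) approach it through decentralized partially observable MFC (Dec-POMFC), and their main test is the alignment of agents that see only relative headings. Their approximation theorems keep the sensing kernel fixed as the population $N$ grows, and they concern discounted rewards. They name sparser interactions as a direction for future work. We ask whether mean field performance survives when neighborhoods stay bounded and the swarm runs forever.

**Collective behavior & long-range order.** In the plane there is good reason to expect that it does not. The noisy Kuramoto diffusion with reciprocal short-range couplings samples the XY model, which orders in dimension three (Fröhlich et al., 1976) but not in dimension two (Mermin & Wagner, 1966; Mermin, 1967). Even with global computation, distant headings on a planar grid cannot be compared from one round of noisy relative measurements (Abbe et al., 2018).

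Out of equilibrium, planar order has been predicted for self-propelled particles (Vicsek et al., 1995; Toner & Tu, 1995), under uniform shear (Nakano et al., 2021), and for nonreciprocal couplings (Loos et al., 2023; see also Fruchart & Vitelli, 2026). These predictions rest on simulation, linearization or renormalization. Linearization alone is unreliable, because headings live on a circle and topological defects can destroy the order it predicts. A recent example is arXiv:2612.39385.

**Scalable and local control.** MFC on sparse graphs has been formulated through neighborhood distributions (Schmidt & Cui, 2026), which leaves open whether global order can be sustained. For real-valued consensus on a planar torus, spatially invariant linear feedback has variance of order $\log N$ (Bamieh et al., 2012), also with an additional controller state (Tegling et al., 2019). Without noise, Scardovi et al. (2007) avoid the topology of the circle by averaging an auxiliary complex variable. Under persistent noise, that variable evolves by a product of random matrices, and its average is no longer conserved.

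**Our contribution.** For agents at fixed positions in dimension $d\ge2$, we

- (i) give a stationary local rule that aligns the swarm from any initial state, uniformly in $N$ and for all time;
- (ii) show that every Lipschitz policy of the fully observable MFC problem can be executed locally, and hence that local policies nearly match centralized ones;
- (iii) prove that the alignment rate and the condition $d\ge 2$ are both sharp.

To our knowledge, (i) is the first proof of planar long-range order for a finite-range, rotation-invariant rule with nondegenerate noise in every dynamic variable.

We take the complex register from Scardovi et al. (2007). Bounding second moments by collisions of random walks is classical for smoothing processes and directed polymers (Holley & Liggett, 1981; Bolthausen, 1989), and underlies the work of Benjamini et al. (1998) and Abbe et al. (2018). Fast spreading by layered flows goes back to Matheron & de Marsily (1980), and our resolvent argument follows the approach to rough shear flows of Wei (2021) and Colombo et al. (2021). The main new step is a scale-invariant Lyapunov function that turns a collision bound into a nonlinear guarantee for all times and all initial states.

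## 2 Decentralized Partially Observable Control of Sparse Swarms

We first define the finite swarm and its mean field limit, and then state the guarantees. The policies are described in Section 3, and all proofs are in Appendices A–G.

### 2.1 Sparse cooperative multi-agent control

Agents $i\in[N]$ have fixed positions and headings $\phi^i_t\in\mathbb T=\mathbb R/2\pi\mathbb Z$. On $\mathbb T$, we write $|\cdot|$ for the distance to $0$ and $W_1$ for the Wasserstein distance.

**Assumption 1.** *The agents are partitioned into cells $x\in\mathcal C=\mathbb Z_L^d$, $L\ge3$. Cell $x$ holds $n_x\in[n,2n]$ agents, where $n\ge1$. Agents are neighbors, $i\sim j$, if their cells $x(i)$ and $x(j)$ are equal or adjacent.*

Degrees are thus of order $n$, however large $L$ is. One agent per cell gives the nearest-neighbor lattice. Agents choose turns $u^i_t$ in a nonempty closed set $\mathcal U\subseteq\mathbb T$. The dynamics and observations are

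$$
\phi^i_{t+1}=\phi^i_t+u^i_t+\sigma\xi^i_t,\qquad y^{ij}_t=\phi^j_t-\phi^i_t+\tau\eta^{ij}_t\quad(j\sim i),\tag{1}
$$

modulo $2\pi$. Here $\sigma>0$, $\tau\ge0$, all $\xi,\eta$ are independent standard normal, and the initial headings are arbitrary. These are the noisy heading dynamics of Cui et al. (2024) at zero velocity. We summarize the noise by

$$v=e^{2\sigma^2+2\tau^2}-1 .$$

A policy is **local** if $u^i_t$ is a function of an independent random seed and of the observations $y^{jl}_s$ with $\operatorname{dist}(i,j)\le t-s$. This permits any memory and any messages that travel one edge per step. A **centralized** controller instead sees all current and past absolute headings.

With the empirical mean field $\mu^N_t=\frac1N\sum_i\delta_{\phi^i_t}$, the objective is

$$
J^N=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\Big[r(\mu^N_t)-\frac1N\sum_i\kappa(u^i_t)\Big].
$$

**Assumption 2.** *The reward $r$ is $W_1$-Lipschitz and invariant under rotations of $\mathbb T$. The action cost $\kappa$ is Lipschitz.*

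The main example is the **polar order** $R(\mu)=|\int e^{\mathrm i\phi}\mu(\mathrm d\phi)|$. We write $R_t=R(\mu^N_t)$.

### 2.2 Limiting MFC system

Our benchmark is the *fully observable* limit, in which a representative agent knows its absolute heading. An **MFC policy** is a sequence of kernels $\bar\pi_t:\mathbb T\to\mathcal P(\mathcal U)$. Let $S_t$ be the kernel taking $\phi$ to $\phi+u$ with $u\sim\bar\pi_t(\phi)$, and let $G$ be the kernel that adds the noise $\sigma\xi$. From any $\mu_0$, the mean field follows

$$\mu_{t+1}=\mu_tS_tG.\tag{2}$$

Let $\bar J(\bar\pi)$ be the corresponding long-run average reward. Since (2) is deterministic, time-dependent policies also cover feedback from the mean field (Cui et al., 2024, Proposition 1).

Every flow has $R(\mu_{t+1})\le e^{-\sigma^2/2}$, with equality for $u=-\phi$. For $\mathcal U=\mathbb T$, the mean field optimum of alignment is therefore $e^{-\sigma^2/2}$.

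### 2.3 Long-range order

**Theorem 1.** *Let $d\ge2$ and $\mathcal U=\mathbb T$. Under Assumption 1, run Algorithm 1 in alignment mode. Then the law of the heading differences converges to a limit that does not depend on the initial state, and*

$$
\lim_{t\to\infty}\mathbb E R_t\ \ge\ e^{-\sigma^2/2}\Big(1-C_d\,\frac vn\Big),
$$

*where $C_d$ depends only on $d$. Moreover, for every initial state and every $T\ge1$,*

$$
\frac1T\sum_{t=2}^{T+1}\mathbb E R_t\ \ge\ e^{-\sigma^2/2}\Big(1-C_d\frac vn-C_d\frac{L^d(\log N+C_{\sigma,\tau})}{T}\Big).
$$

On the square lattice, Theorem 1 gives polar order $1-O(\sigma^2+\tau^2)$ at small noise, uniformly in the size of the lattice. At any fixed noise level, a bounded number of neighbors suffices to come within any prescribed distance of the mean field optimum. The initial state may contain vortices or wind around the torus.

### 2.4 Reduction to MFC

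The same mechanism supports general objectives, bounded turning rates and action costs.

**Theorem 2.** *Let $d\ge2$ and let Assumptions 1 and 2 hold. Let $\bar\pi$ be an MFC policy whose kernels are $L_\Pi$-Lipschitz into $(\mathcal P(\mathcal U),W_1)$, and run Algorithm 1 in MFC mode. There are random angles $\theta_t$ such that $\tilde\mu_t=\frac1N\sum_i\delta_{\phi^i_t-\theta_t}$ satisfies*

$$
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,W_1(\tilde\mu_t,\mu_t)\le\frac{C(1+L_\Pi)}{\sqrt n},
\qquad
J^N\ge\bar J(\bar\pi)-\frac{C(1+L_\Pi)}{\sqrt n}.
$$

*The constant $C$ depends only on $d,\sigma,\tau,r,\kappa$. The same holds if $\bar\pi$ is drawn at random before deployment, with $\bar J$ defined through expected rewards.*

This is propagation of chaos up to a rotation, with a bound that does not deteriorate with the area of the swarm or with time. It requires no knowledge of the initial headings. It also yields near-optimality against all controllers.

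**Corollary 1.** *Let $d\ge2$ and let Assumptions 1 and 2 hold. With $C$ depending only on $d,\sigma,\tau,r,\kappa$,*

$$\sup_{\text{centralized}}J^N-\sup_{\text{local}}J^N\le Cn^{-1/4}.$$

## 3 Compass-Based Policies

It remains to construct the policies. The agents maintain a shared compass, although none of them has access to an absolute direction. Given a doubly stochastic matrix $M$ on the cells, agent $i$ gives agent $j$ the weight

$$P_{ij}=M(x(i),x(j))/n_{x(j)} .$$

> **Algorithm 1** (agent $i$ at time $t$, with register $a^i_t\in\mathbb C\setminus\{0\}$)
>
> 1. Read $y^{ij}_t$ and $a^j_t$ for all $j$ with $P_{ij}>0$. Draw independent standard normals $\bar\eta^{ij}_t$ and $\bar\xi^i_t$.
> 2. Form $b^i_t=\sum_jP_{ij}\,a^j_t\exp(\tau\bar\eta^{ij}_t+\mathrm i y^{ij}_t)$. If the sum is zero, put $b^i_t=a^i_t$.
> 3. In *alignment mode*, turn by $u^i_t=\arg b^i_t$. In *MFC mode*, draw $u^i_t\sim\bar\pi_t(-\arg b^i_t)$ independently of the other agents.
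> 4. Store $a^i_{t+1}=b^i_t\exp(\sigma\bar\xi^i_t-\mathrm iu^i_t)$.

In alignment mode, the register is a positive number after the first step. The algorithm is then Vicsek's rule with weights: turn toward the weighted mean heading, and use the length of the mean vector as the next weight. If $\log a^i_t$ is viewed as a second state coordinate, the rule is stationary and memoryless. Both coordinates are perturbed by noise, and both are observed only through noisy differences.

**From collisions to a common compass.** The *needle* of agent $i$ points in the absolute direction $\theta^i_t=\phi^i_t+\arg b^i_t$. Thus $-\arg b^i_t$ is the agent's heading as read from its own compass. Agreement of the needles is governed by

$$
K(M)=\max_{x}\sum_{t\ge0}\sum_{x'}\Big(M^t(x',x)-\frac1{|\mathcal C|}\Big)^2 .
$$

This counts the expected collisions of two independent walks with transition matrix $M^\top$, in excess of their equilibrium rate. Let $\mathcal F_t$ be the history up to and including step 2 at time $t$.

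**Proposition 1.** *Let $\mathcal C$ be any set of at least two cells, with $n_x\in[n,2n]$ and $n\ge1$. Let $M$ be irreducible and doubly stochastic with positive diagonal. In either mode, there are $\mathcal F_t$-measurable angles $\theta_t$ such that $D_t=\frac1N\sum_i|\theta^i_t-\theta_t|^2$ satisfies, for every initial state and every $T\ge1$,*

$$
\frac1T\sum_{t=1}^T\mathbb E\big[D_t+|\theta_{t+1}-\theta_t|^2\big]\le C\,K(M)\Big(\frac vn+\frac{|\mathcal C|(\log N+C_{\sigma,\tau})}{T}\Big).
$$

*Here $C$ is an absolute constant.*

Second moments alone cannot give this result. They grow exponentially in time, and they do not prevent the registers from cancelling across the swarm. The variables $\bar\xi,\bar\eta$ address this. They complete the angular noise to a circularly symmetric complex noise, which makes the log-modulus of the swarm average a submartingale.

**Reciprocal vs. lane weights.** For $d\ge3$, Algorithm 1 uses the lazy simple random walk as $M$. For $d=2$ that walk has $K(M)$ of order $\log L$, so we make each row a one-way lane. For $x_2\in\{0,\dots,L-1\}$, let

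$$s(x_2)=(-1)^{\text{number of digits equal to }4\text{ in the base-}5\text{ expansion of }x_2},$$

and define

$$
(Mf)(x_1,x_2)=\tfrac14\big[f(x_1,x_2)+f(x_1,x_2+1)+f(x_1,x_2-1)+f(x_1+s(x_2),x_2)\big].\tag{3}
$$

This matrix is irreducible, and it is doubly stochastic because it averages four permutations. Each agent needs the bit $s$ of its row and must be able to sort its neighbors into cells. The aligned blocks of $5^h$ rows carry net currents $\pm3^h$ of both signs, so the pattern shears the swarm at every scale.

**Proposition 2.** *For (3) when $d=2$, and for the lazy simple random walk when $d\ge3$, we have $K(M)\le C_d$ for all $L\ge3$.*

## 4 Evaluation

Our evaluation is analytical. We describe the swarms covered by the theory, and compare Algorithm 1 with all local policies.

**Problems.** The positive results only require the sensing graph to contain the graph of Assumption 1. They apply to lattices and to irregular placements of bounded density that occupy every cell. They also apply to $N$ uniform points on the unit torus with sensing radius at least $\sqrt5/L$, provided $N/L^2\ge C\log N$. In that case a Chernoff bound gives the required cell counts with high probability, with $n=2N/(3L^2)$.

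**Comparison with all local policies.**

**Theorem 3.** *Under Assumption 1, every local policy satisfies the following, even when $\tau=0$.*

1. *For every $d$ and $t\ge2$, $\ \mathbb ER_t^2\le\exp\!\big(-\sigma^2-\frac{\sigma^2}{2\cdot3^dn}\big)+2(5/L)^d$.*
2. *For $d=1$ and $t>\sqrt L$, $\ \mathbb ER_t^2\le L^{-\sigma^2/(8n)}+10L^{-1/2}$.*

Let $d\ge2$ and $\tau\le\sigma\le1$. By Theorems 1 and 3, the best local policy falls short of $e^{-\sigma^2/2}$ by $\Theta(\sigma^2/n)$ as $L\to\infty$. Unlimited memory and message sizes therefore improve on the loss of Algorithm 1 by at most a constant factor.

For $d=1$ and fixed $n$, the long-run polar order of every local policy vanishes as $L\to\infty$, while a central controller attains at least $e^{-\sigma^2/2}$. Hence Theorem 1 and Corollary 1 hold exactly when $d\ge2$.

## 5 Conclusion and Discussion

For controlled Kuramoto swarms, the plane is the lowest dimension in which bounded neighborhoods deliver mean field performance forever. A designer may solve the fully observable MFC problem and then execute its policy with one complex register per agent. For alignment, one positive number is enough.

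The agents considered here have more resources than those in the experiments of Cui et al. (2024). They display a register, know the noise levels, and are given their weights. Our proofs also require fixed positions and occupied cells. They do not cover random geometric graphs of bounded mean degree, which contain large holes, or the moving Vicsek model, whose graph depends on the headings. Another open question is whether a translation-invariant rule can replace the lanes.

## A Long-Range Order

We first express the registers in the absolute frame. Put

$$z^i_t=a^i_te^{\mathrm i\phi^i_t},\qquad w^i_t=b^i_te^{\mathrm i\phi^i_t},\qquad \zeta^i_t=\bar\xi^i_t+\mathrm i\xi^i_t,\qquad\chi^{ij}_t=\bar\eta^{ij}_t+\mathrm i\eta^{ij}_t,$$

so that $\theta^i_t=\arg w^i_t$. The turns cancel between (1) and step 4. In both modes,

$$
z^i_{t+1}=e^{\sigma\zeta^i_t}w^i_t,\qquad w^i_{t+1}=\sum_jP_{ij}\,e^{\tau\chi^{ij}_{t+1}}e^{\sigma\zeta^j_t}\,w^j_t\qquad(t\ge0).\tag{4}
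$$

Given $w_t$, the vector $z_{t+1}$ has a density. Hence the exceptional case of step 2 almost surely does not occur after time $0$.

*Proof of Theorem 1.* In alignment mode, $\phi^i_{t+1}=\theta^i_t+\sigma\xi^i_t$. Therefore

$$
\mathbb E[R_{t+1}\mid\mathcal F_t]\ge\frac1N\sum_i\mathbb E[\cos(\phi^i_{t+1}-\theta_t)\mid\mathcal F_t]
=\frac{e^{-\sigma^2/2}}N\sum_i\cos(\theta^i_t-\theta_t)\ge e^{-\sigma^2/2}\Big(1-\frac{D_t}2\Big).
$$

Propositions 1 and 2 now give the bound on time averages.

For convergence, let $[z_t]$ be the class of $z_t$ modulo multiplication by a nonzero complex scalar. It is a Markov chain, and for $t\ge1$ it determines the heading differences and $R_t$. We verify Doeblin's condition, with constants that may depend on the swarm.

Consider the event that $|\arg z^j_{t+1}|\le\frac12$, $|\sigma\bar\xi^j_t|\le1$ and $|\tau\chi^{ij}_{t+1}|\le\frac12$ for all $i\sim j$. The wrapped normal density is bounded below, so the conditional probability of this event is bounded below uniformly in $w_t$. On the event, every nonzero summand in (4) has argument in $[-1,1]$, and so

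$$\cos(1)\,e^{-3/2}\,(P|w_t|)^i\le|w^i_{t+1}|\le e^{3/2}\,(P|w_t|)^i .$$

All entries of $P^N$ are positive. After $N$ consecutive such events, all ratios $|w^i|/|w^j|$ are therefore bounded, and $[w]$ lies in a fixed compact set. The next class $[z]$ has a positive density that is jointly continuous with $[w]$, hence bounded below on a fixed open set. This is Doeblin's condition.

Consequently, $[z_t]$ converges in total variation to a unique stationary law. The limit of $\mathbb ER_t$ exists and equals the limit of its time averages. ∎

## B Propagation of Chaos up to Rotation

We use three elementary facts. Constants may depend on $d,\sigma,\tau,r,\kappa$.

- **(F1)** The empirical law of $N$ independent points of $\mathbb T$ is within expected $W_1$-distance $\pi/\sqrt N$ of its mean. Indeed, cut the circle at $0$. The quantile coupling costs at most the $L^1$-distance between the distribution functions, and their difference has variance at most $1/(4N)$ at each point.
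- **(F2)** $\|\mu G-\mu'G\|_{\rm TV}\le C\,W_1(\mu,\mu')$, because the wrapped normal density is Lipschitz.
- **(F3)** $\|\mu G-\mu'G\|_{\rm TV}\le\varrho\|\mu-\mu'\|_{\rm TV}$ for some $\varrho=\varrho(\sigma)<1$, because that density is bounded below.

For a bounded nonnegative process $X_t$, write $\langle X_t\rangle=\limsup_T\frac1T\sum_{t\le T}\mathbb EX_t$. This quantity is subadditive and invariant under time shifts, and $\langle\sqrt{X_t}\rangle\le\sqrt{\langle X_t\rangle}$.

*Proof of Theorem 2.* If $\bar\pi$ is random, include it in $\mathcal F_0$. By (4), it has no effect on the needles. Take $\theta_t$ from Proposition 1. With Proposition 2, we obtain

$$\langle\sqrt{D_t}\rangle+\langle|\theta_{t+1}-\theta_t|\rangle\le C/\sqrt n .$$

Let $\lambda_t$ be the empirical law of $\phi^i_t+u^i_t-\theta_t$, and let $\hat\mu_{t+1}=\lambda_tG$. Given $\mathcal F_t$ and the actions at time $t$, the points $\phi^i_{t+1}-\theta_t$ are independent, and their empirical law has mean $\hat\mu_{t+1}$. By (F1) and $N\ge n$,

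$$\langle W_1(\tilde\mu_t,\hat\mu_t)\rangle\le\pi/\sqrt N+\langle|\theta_{t+1}-\theta_t|\rangle\le C/\sqrt n.\tag{5}$$

Agent $i$ evaluates $\bar\pi_t$ at $\phi^i_t-\theta^i_t$ instead of $\phi^i_t-\theta_t$. Hence

$$W_1\big(\mathbb E[\lambda_t\mid\mathcal F_t],\ \tilde\mu_tS_t\big)\le L_\Pi\sqrt{D_t}.$$

The actions are conditionally independent, and $S_t$ expands $W_1$ by at most the factor $1+L_\Pi$. So (F1) and (5) give

$$\langle W_1(\lambda_t,\hat\mu_tS_t)\rangle\le C(1+L_\Pi)/\sqrt n .$$

By (2), (F2) and (F3),

$$\|\hat\mu_{t+1}-\mu_{t+1}\|_{\rm TV}\le\varrho\|\hat\mu_t-\mu_t\|_{\rm TV}+C\,W_1(\lambda_t,\hat\mu_tS_t).\tag{6}$$

It follows that $\langle\|\hat\mu_t-\mu_t\|_{\rm TV}\rangle\le C(1+L_\Pi)/\sqrt n$. Together with (5), this proves the first claim.

For the second claim, Assumption 2 gives $|r(\mu^N_t)-r(\mu_t)|\le CW_1(\tilde\mu_t,\mu_t)$. The function $\phi\mapsto\int\kappa\,\mathrm d\bar\pi_t(\phi)$ is bounded and $CL_\Pi$-Lipschitz. Thus the conditional mean action cost of the swarm differs from that of the mean field by at most

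$$CL_\Pi\big(\sqrt{D_t}+W_1(\tilde\mu_t,\hat\mu_t)\big)+C\|\hat\mu_t-\mu_t\|_{\rm TV}.$$

Taking long-run averages completes the proof. ∎

## C Approximate Centralized Optimality

We imitate a centralized system by a mean field flow through couplings, a device also used by Motte & Pham (2023) and Munoz (2026).

*Proof of Corollary 1.* Fix a centralized controller. Use the shared seed to simulate an independent run $(\check\phi^i_t,\check u^i_t)$ of it. Let $\check\lambda_t$ be the empirical law of $\check\phi^i_t+\check u^i_t$, and let $\check\nu_{t+1}=\check\lambda_tG$.

For $t\ge1$, the quantile coupling joins a point $\phi'\sim\check\nu_t$ to a uniform index $I\in[N]$. Let $\varepsilon_t$ be the mean of $|\phi'-\check\phi^I_t|$ under this coupling. By (F1), $\mathbb E\varepsilon_t\le\pi/\sqrt N$.

Fix $\alpha\in(0,1]$. Choose any constant kernel $\bar\pi_0$. For $t\ge1$, define $\bar\pi_t(\phi)$ as follows: set $\phi'=\phi+\alpha Z$ with $Z$ standard normal, draw $I$ from its conditional law given $\phi'$ under the coupling, and play $\check u^I_t$. The Gaussian step makes this kernel $C/\alpha$-Lipschitz.

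Condition on the simulated run and let $\phi\sim\check\nu_t$. By (F2), the law of $\phi'$ is within $C\alpha$ of $\check\nu_t$ in total variation. Hence the law of $(\phi',I)$ is within $C\alpha$ of the coupling. In particular, $I$ is within $C\alpha$ of uniform, and the mean of $|\phi-\check\phi^I_t|$ is at most $C\alpha+\varepsilon_t$. So the expected action cost is within $C\alpha$ of the simulated one, and

$$W_1(\check\nu_tS_t,\check\lambda_t)\le C\alpha+\varepsilon_t .$$

As in (6), the flow of $\bar\pi$ satisfies $\langle\|\mu_t-\check\nu_t\|_{\rm TV}\rangle\le C(\alpha+N^{-1/2})$. The simulated mean field is within $W_1$-distance $\varepsilon_t$ of $\check\nu_t$. Therefore $\bar J(\bar\pi)$ is at least the value of the centralized controller minus $C(\alpha+N^{-1/2})$.

By Theorem 2, local execution of $\bar\pi$ loses at most a further $C/(\alpha\sqrt n)$. Choose $\alpha=n^{-1/4}$. ∎

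## D Stability of the Compass

*Proof of Proposition 1.* Write $K=K(M)$. The term $t=0$ shows that $K\ge\frac12$. The matrix $P$ is irreducible and aperiodic, with stationary law

$$p_i=\frac1{|\mathcal C|\,n_{x(i)}}\in\Big[\frac1{2N},\frac2N\Big].$$

For $w\in\mathbb C^N$, define

$$
\|w\|^2=\sum_ip_i|w^i|^2,\qquad m(w)=\sum_ip_iw^i,\qquad w^\perp=w-m(w)\mathbf 1,\qquad Q(w)=\sum_{t\ge0}\|P^tw^\perp\|^2 .
$$

Then $m(Pw)=m(w)$, $\ \|w\|^2=|m(w)|^2+\|w^\perp\|^2$, and $Q(Pw)=Q(w)-\|w^\perp\|^2$. We measure disorder by

$$\delta(w)=\|w^\perp\|^2/\|w\|^2\in[0,1].$$

**(i) Bounds on $Q$.** Let $e_j$ be the $j$-th coordinate vector and $x=x(j)$. For $t\ge1$ we have $(P^te_j)^i=M^t(x(i),x)/n_x$, so

$$\|(P^te_j)^\perp\|^2=\frac{p_j}{n_x}\sum_{x'}\Big(M^t(x',x)-\frac1{|\mathcal C|}\Big)^2 .$$

Summing over $t$ gives the first bound below. The second follows from $Q(e_j)\le p_j+Q(Pe_j)$, and the third from $P_{ij}\le1/n$ and stationarity:

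$$Q(Pe_j)\le\frac{Kp_j}n,\qquad Q(e_j)\le3Kp_j,\qquad\sum_iP_{ij}^2Q(e_i)\le\frac{3Kp_j}n.\tag{7}$$

Since $\sqrt Q$ is a seminorm, Cauchy–Schwarz gives

$$Q(Pf)\le\Big(\sum_j|f^j|\sqrt{Kp_j/n}\Big)^2\le\frac{NK}n\|f\|^2 .$$

Apply this to $f=w^\perp$ and use $NK/n\ge1$. With $A=2NK/n$, we get $Q(w)\le A\|w^\perp\|^2$. Hence

$$H(w)=|m(w)|^2+Q(w)/A\qquad\text{satisfies}\qquad|m(w)|^2\le H(w)\le\|w\|^2.\tag{8}$$

**(ii) One-step second moments.** Fix $w$, and let $w'$ be the result of one step of (4). Then

$$
w'=Pw+\sum_j(e^{\sigma\zeta^j}-1)\,w^j\,Pe_j+\sum_{i,j}P_{ij}(e^{\tau\chi^{ij}}-1)e^{\sigma\zeta^j}w^j\,e_i .
$$

We have $\mathbb Ee^{\sigma\zeta}=1$ and $\mathbb E|e^{\sigma\zeta}|^2=e^{2\sigma^2}$, and likewise for $\tau\chi$. The random coefficients above are therefore centered and pairwise orthogonal. For any nonnegative Hermitian quadratic form $F$,

$$
\mathbb EF(w')=F(Pw)+\sum_j|w^j|^2\Big[v_1F(Pe_j)+v_2\sum_iP_{ij}^2F(e_i)\Big],
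$$

where $v_1=e^{2\sigma^2}-1$ and $v_2=e^{2\sigma^2}(e^{2\tau^2}-1)$ add up to $v$.

For $F=Q$ we use (7). For $F=|m|^2$ we use $\sum_i(p_iP_{ij})^2\le p_j^2\le2p_j/N$. This yields

$$
\mathbb EQ(w')\le Q(w)-\|w^\perp\|^2+\frac{3vK}n\|w\|^2,\qquad
\mathbb E|m(w')-m(w)|^2\le\frac{2v}N\|w\|^2,\tag{9}
$$

and $\mathbb Em(w')=m(w)$. With $\varepsilon=7vK/n$, we conclude that

$$\mathbb EH(w')\le H(w)+\frac{\varepsilon-\delta(w)}A\,\|w\|^2.\tag{10}$$

**(iii) The mean resists cancellation.** Let $X$ be a vector of independent circularly symmetric complex Gaussians, and let $F$ be entire with $\mathbb E|F(X)|<\infty$. The vectors $X$ and $e^{\mathrm i\omega}X$ have the same law, and $\lambda\mapsto\log|F(\lambda X)|$ is subharmonic. Therefore

$$
\mathbb E\log|F(X)|=\mathbb E\int_0^{2\pi}\log|F(e^{\mathrm i\omega}X)|\,\frac{\mathrm d\omega}{2\pi}\ge\log|F(0)|.\tag{11}
$$

By (4), $m(w')$ is such a function of $(\zeta,\chi)$, and its value at $0$ is $m(w)$. Hence

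$$\mathbb E\log|m(w')|\ge\log|m(w)|.\tag{12}$$

**(iv) The Lyapunov function.** Put

$$\Psi(w)=\log\frac{H(w)}{|m(w)|^2}\ge0 .$$

Suppose $\varepsilon\le1$ and $m(w)\ne0$. By (12) and (8), both $\log|m(w')|$ and $\log H(w')$ are integrable. Jensen's inequality, (10) and (12) give

$$
\mathbb E\Psi(w')-\Psi(w)\le\frac{\varepsilon-\delta(w)}A\cdot\frac{\|w\|^2}{H(w)}\le\frac{2\varepsilon-\delta(w)}A.\tag{13}
$$

For the last inequality, (8) gives $1\le\|w\|^2/H\le1/(1-\delta)$. If $\delta\ge\varepsilon$, use the lower bound. If $\delta<\varepsilon$, use the upper bound and $(\varepsilon-\delta)/(1-\delta)\le\varepsilon\le2\varepsilon-\delta$.

**(v) Arbitrary initial states.** The mean $m(w_0)$ may vanish, so we start at time $1$. Condition on $w_0$ and let $j$ maximize $|w^j_0|$. Apply (11) to all noise variables except $\zeta^j_0$. For some constant $\beta\in\mathbb C$,

$$\mathbb E\log|m(w_1)|\ge\log\big(p_j|w^j_0|\big)+\mathbb E\log|e^{\sigma\zeta^j_0}+\beta| .$$

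The planar density of $e^{\sigma\zeta}$ at $\rho e^{\mathrm i\omega}$ is $\rho^{-2}$ times a normal density at $\log\rho$ times a wrapped normal density at $\omega$. It is bounded. Since $\log|\cdot|$ is integrable on the unit disc, the last expectation is at least $-C_\sigma$, uniformly in $\beta$.

Moreover, $p_j|w_0^j|\ge\|w_0\|/(2N)$, and convexity applied to (4) gives $\mathbb E\|w_1\|^2\le(1+v)\|w_0\|^2$. With (8), we obtain

$$\mathbb E\Psi(w_1)\le2\log N+C_{\sigma,\tau}.$$

By induction with (13), $\Psi(w_t)$ is integrable for all $t\ge1$. Summing (13) gives

$$\frac1T\sum_{t=1}^T\mathbb E\delta(w_t)\le2\varepsilon+\frac{A\,(2\log N+C_{\sigma,\tau})}T.\tag{14}$$

If $\varepsilon>1$, then (14) holds trivially.

**(vi) Return to angles.** Let $\theta_t=\arg m(w_t)$, with $\arg0=0$, and write $\delta_t=\delta(w_t)$. For every complex $e$ we have $|\arg(1+e)|\le\pi\min(1,|e|)$. Since $1/N\le2p_i$,

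$$D_t\le\pi^2\min\Big(1,\frac{2\delta_t}{1-\delta_t}\Big)\le3\pi^2\delta_t .$$

Using (9) when $\delta_t\le\frac12$, and the trivial bound otherwise,

$$\mathbb E\big[|\theta_{t+1}-\theta_t|^2\mid\mathcal F_t\big]\le\pi^2(4v/N+2\delta_t).$$

The proposition follows from (14), since $A\le4K|\mathcal C|$ and $1/N\le K/n$. ∎

## E Mixing by Lanes

*Proof of Proposition 2.* Norms in Appendices E and F are unweighted $\ell^2$ norms. Let $\Lambda=\frac{2\pi}L\mathbb Z\cap(-\pi,\pi]$.

For $d\ge3$, the lazy walk has eigenvalues in $[0,1-c_d|q|^2]$, indexed by $q\in\Lambda^d$. Parseval's identity gives $K(M)\le C_dL^{-d}\sum_{q\ne0}|q|^{-2}\le C_d'$.

For $d=2$, take the Fourier transform in $x_1$. At frequency $k\in\Lambda$, the matrix (3) acts on functions of the row $x\in\mathbb Z_L$ by

$$(M_kf)(x)=\tfrac14\big[f(x)+f(x+1)+f(x-1)+e^{\mathrm iks(x)}f(x)\big].$$

By Parseval's identity, it suffices to bound, for each coordinate vector $e$ of $\mathbb C^{\mathbb Z_L}$,

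$$\frac1L\sum_{t\ge0}\big\|M_0^te-\tfrac1L\mathbf 1\big\|^2+\frac1L\sum_{k\ne0}\sum_{t\ge0}\|M_k^te\|^2.\tag{15}$$

The eigenvalues of $M_0$ are $\cos^2(q/2)$ for $q\in\Lambda$. Hence

$$\big\|M_0^te-\tfrac1L\mathbf 1\big\|^2\le\frac1L\sum_{q\ne0}e^{-tq^2/2}.$$

The first term of (15) is thus at most $CL^{-2}\sum_{q\ne0}q^{-2}\le C$. Since $|M_k^te|\le M_0^te$ pointwise, we also have

$$\|M_k^te\|^2\le C(t+1)^{-1/2}+1/L.\tag{16}$$

The effect of the lanes is captured by the following lemma, proved in the next section.

**Lemma 1.** *There is an absolute constant $c>0$ such that $\|(\lambda-M_k)f\|\ge c|k|^{16/9}\|f\|$ for all $k\in\Lambda\setminus\{0\}$, all $|\lambda|=1$ and all $f$.*

Put $\nu_k=c|k|^{16/9}$, decreasing $c$ so that $\nu_k\le1$. For $k\neq 0$, the contraction $M_k$ has no eigenvalue on the unit circle, so its spectral radius is below $1$. For every $\rho\ge1$, Parseval's identity in time gives

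$$\sum_{t\ge0}\rho^{-2t-2}\|M_k^te\|^2=\int_0^{2\pi}\|(\rho e^{\mathrm i\omega}-M_k)^{-1}e\|^2\,\frac{\mathrm d\omega}{2\pi}.$$

For $\rho=1+\nu_k$ and $|\lambda|=1$,

$$(\lambda-M_k)^{-1}=\big(I+\nu_k\lambda(\lambda-M_k)^{-1}\big)(\rho\lambda-M_k)^{-1}.$$

By Lemma 1, the first factor has norm at most $2$. Comparing $\rho=1$ with $\rho=1+\nu_k$ and using (16),

$$\sum_{t\ge0}\|M_k^te\|^2\le4\sum_{t\ge0}(1+\nu_k)^{-2t}\|M_k^te\|^2\le C\Big(\nu_k^{-1/2}+\frac1{L\nu_k}\Big).$$

The second term of (15) is therefore at most

$$\frac CL\sum_{k\ne0}|k|^{-8/9}+\frac C{L^2}\sum_{k\ne0}|k|^{-16/9}\le C+CL^{-2/9}.\qquad∎$$

## F Resolvent Bound

*Proof of Lemma 1.* Let $\|f\|=1$, $g=(\lambda-M_k)f$ and $\nu=\|g\|$. Write $\nabla$ and $\Delta$ for the difference operator and the Laplacian on $\mathbb Z_L$.

**Reduction to low frequencies.** The vector $M_kf$ is an average of four unit vectors $f_1,\dots,f_4$. Therefore

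$$\frac1{16}\sum_{a<b}\|f_a-f_b\|^2=1-\|M_kf\|^2\le2\nu .$$

In particular,

$$\|\nabla f\|^2\le32\nu,\qquad|e^{\mathrm ik}-1|^2\le32\nu.\tag{17}$$

This proves the lemma for $|k|\ge1$. We may thus assume $|k|<1$, and also $\nu\le|k|$, since otherwise the claim is immediate. With $\beta=4\lambda-3-\cos k$,

$$4g=-\Delta f+\beta f-\mathrm i\sin(k)\,sf.\tag{18}$$

Taking the inner product with $f$ and using (17) gives $|\beta|\le36\nu+|k|\le37|k|$.

**Test functions.** Let $\ell=5^h$ be the largest power of $5$ with $\ell\le|k|^{-2/3}$. Since $|k|\ge2\pi/L$, we have $5\ell\le5/|k|<L$. Partition $\{0,\dots,L-1\}$ into consecutive windows of length $5\ell$, attaching the remainder to the last one. Each window $W$ has fewer than $10\ell$ points.

Let $I$ consist of the first $\ell$ points of $W$, and put $\psi=\mathbf 1_I-\mathbf 1_{I+4\ell}$. By the definition of $s$, we have $s(x+4\ell)=-s(x)$ on $I$, and $|\sum_Is|=(4-1)^h$. Hence

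$$\sum_x\psi(x)=0,\qquad\Big|\sum_x\psi(x)s(x)\Big|=2\cdot3^h.\tag{19}$$

Let $\gamma_W^2$ be the sum of $|\nabla f|^2$ over the edges with an endpoint in $W$. Let $f_W$ be a value of $f$ of largest modulus on $W$. Then $|f-f_W|\le\sqrt{10\ell}\,\gamma_W$ on $W$. Also, $\sum_x\psi\Delta f$ telescopes to four differences, so its modulus is at most $4\gamma_W$.

Multiply (18) by $\psi$, sum over $x$, and write $f=f_W+(f-f_W)$ in the last two terms. By (19),

$$
2\cdot3^h\,|\sin k|\,|f_W|\le4\sqrt{2\ell}\,\|g\mathbf 1_W\|+4\gamma_W+38|k|\cdot2\ell\sqrt{10\ell}\,\gamma_W\le C\big(\sqrt\ell\,\|g\mathbf 1_W\|+\gamma_W\big),
$$

where the last step uses $|k|\ell^{3/2}\le1$.

**Summation over windows.** We have $1=\|f\|^2\le10\ell\sum_W|f_W|^2$, and $\sum_W\gamma_W^2\le64\nu$ by (17). Squaring the previous bound and summing over $W$ gives

$$9^hk^2\le C(\ell^2\nu^2+\ell\nu)\le C'\ell\nu,$$

since $\ell\nu\le\ell|k|\le1$. Finally, $(9/5)^3>5$ and $\ell>|k|^{-2/3}/5$. Therefore

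$$\nu\ge c\,k^2(9/5)^h\ge c\,k^2\ell^{1/3}\ge c'|k|^{16/9}.\qquad∎$$

## G Limits of Local Policies

The argument is a Mermin–Wagner-type shift, applied to the noise in a backward light cone.

*Proof of Theorem 3.* Let $B(i,k)$ be the ball of radius $k$ around agent $i$. Condition on the seed and on the sensor noise. The headings are then functions of $\xi$, and induction on time gives two facts.

- The heading $\phi^i_{t+1}$ depends on the vector $\xi_{t-k}$ only through its entries in $B(i,k)$.
- Adding $\alpha$ to all entries of $\xi_{t-k}$ changes no observation and no action. It therefore adds $\sigma\alpha$ to every heading at time $t+1$.

Together, they show that adding $\alpha$ to $\xi_{t-k}$ only on $B(i,k)$ adds $\sigma\alpha$ to $\phi^i_{t+1}$.

Fix an integer $\rho\le t$ and agents with $\operatorname{dist}(i,j)>2\rho$. For $0\le k\le\rho$, the balls $B(i,k)$ and $B(j,k)$ are disjoint. Let $Z^i_k$ and $Z^j_k$ be the averages of $\xi_{t-k}$ over them. These averages are independent Gaussians, and they are independent of the noise that remains after subtracting them. By the two facts,

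$$\phi^i_{t+1}-\phi^j_{t+1}=\sigma\sum_{k=0}^\rho(Z^i_k-Z^j_k)+(\text{a function of the remaining noise}).$$

The variance of $Z^i_k$ is $1/|B(i,k)|$. With $\Sigma_\rho=\min_i\sum_{k=0}^\rho1/|B(i,k)|$, it follows that

$$\big|\mathbb Ee^{\mathrm i(\phi^i_{t+1}-\phi^j_{t+1})}\big|\le e^{-\sigma^2\Sigma_\rho}.$$

By Assumption 1, $|B(i,k)|\le2n(2k+1)^d$ and $N\ge nL^d$. Averaging over all pairs of agents gives

$$\mathbb ER_{t+1}^2\le e^{-\sigma^2\Sigma_\rho}+2\Big(\frac{4\rho+1}L\Big)^d .$$

For the first claim, take $\rho=1$ and use $|B(i,0)|=1$. For the second, take $\rho=\lfloor\sqrt L\rfloor$ and note that

$$\Sigma_\rho\ge\frac1{2n}\sum_{k=0}^\rho\frac1{2k+1}\ge\frac{\log(2\rho+3)}{4n}\ge\frac{\log L}{8n}.\qquad∎$$
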